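\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\def\eps{\varepsilon}
\newcommand{\topic}[1]{\par\smallskip\noindent{\bf #1}}

\begin{document}

\title{The price of clustering with larger clusters \\ for cardinality constrained and classic bin packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bin packing with cardinality constraints (BPCC), a bin holds at most $k$ items, of total size at most $1$. The price of clustering is the worst-case ratio between the cost of packing the clusters of an input separately and the cost of packing them together. It is assumed that every cluster needs at least $q$ bins, and that item sizes are at most $\beta$. For BPCC this ratio was known only for $q=2$.

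We treat all $q\geq 2$. With $t=\lfloor 1/\beta\rfloor$, we find the exact ratio for every $k$ when $q\leq t+1$, and for every $q$ when $t=1$ and $k\leq 6$. For any fixed $q$ and $\beta$, we find it up to an additive error of $o(1/k)$ as $k$ grows. We also find the exact price of clustering of classic bin packing for every $q\geq2$ and every $\beta$. For $q=3$ and $\beta=1$ it is $1.935588\ldots$, which closes the gap between the earlier bounds of $1.93558$ and $1.93667$.
\end{abstract}

\section{Introduction}
An input for classic bin packing is a set of items with rational sizes in $[0,1]$. It has to be split into as few bins as possible, where the total size, or load, of a bin is at most $1$. In bin packing with cardinality constraints (BPCC) \cite{KSS75}, a bin is also limited to $k\geq 2$ items. We regard the classic problem as the case $k=\infty$. This paper is concerned with the loss caused by packing given parts of an input separately.

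\topic{Parametric variants.}
We assume that all sizes are in $[0,\beta]$, where $0<\beta\leq 1$, and we write $t=\lfloor 1/\beta\rfloor$. The general case is $\beta=1$. All our bounds depend on $\beta$ only through $t$.

\topic{The price of clustering.}
Let an input $I$ be partitioned into clusters $I_1,\ldots,I_\ell$. Write $OPT$ for the optimal cost of $I$ and $OPT_j$ for that of $I_j$. Given an integer $q\geq 2$, the {\it price of clustering} (PoC) is the supremum of $(\sum_j OPT_j)/OPT$ over inputs with $OPT_j\geq q$ for all $j$. We denote it by $R(k,q,\beta)$. Our upper bounds have no additive constant, and our lower bounds use arbitrarily large inputs. Thus the results apply to both the absolute and the asymptotic measure.

\topic{Related work.}
The PoC was defined by Azar, Emek, van Stee, and Vainstein \cite{AESV} for classic bin packing. They showed that it is $2$ for $q=2$, and that it lies between $1.93344$ and $1.951$ for $q=3$. Epstein \cite{E20} narrowed the latter interval to $[1.93558,1.93667]$. She also gave lower bounds for all $q\geq4$, and the interval $[1.87813,1.8805]$ for $q=4$. We are not aware of an exact value for any $q\geq3$. As $q$ grows, the PoC tends to the constant $1.69103\ldots$ of Lee and Lee \cite{LeeLee85}; see \cite{AESV,Epstein16}.

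For BPCC, Epstein \cite{Esev} settled the case $q=2$, proving that $R(k,2,\beta)$ is $\frac{4k-2t}{k+1}$ for $k\geq t$ and $\frac{2k}{k+1}$ for $k\leq t$. This is the theorem that we extend.

Several of our ingredients come from these papers. Lemmas \ref{linup} and \ref{linlow} adapt the proofs of \cite{Esev}. The construction in Lemma \ref{low} is that of \cite{E20}, which builds on \cite{AESV}. The possibility of continuing it to smaller items is noted in \cite{E20}, and we carry this out for every $t$. Weights made of a linear term and a bonus are also used in \cite{E20}. The sequence $T_i$ below is standard in the analysis of bin packing \cite{LeeLee85,Gal86}. The main new ingredient is the upper bound of Lemmas \ref{par}--\ref{clus}. It uses a bonus with infinitely many pieces, and it analyzes a cluster through a minimal counterexample rather than through a greedy packing.

\topic{Structure of the paper and results.}
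Section \ref{poc} contains the main result, Theorem \ref{main}. It gives the exact PoC of classic bin packing for all $q\geq2$ and $\beta$. For BPCC it gives the exact PoC when $q\leq t+1$ or $k\leq t$, which includes the theorem of \cite{Esev}. For fixed $q\geq t+2$, it gives bounds that differ by $o(1/k)$ as $k$ grows. In Section \ref{smallk} we find the exact PoC for $t=1$, $k\leq6$, and all $q\geq2$. For the remaining finite values of $k$ with $q\geq t+2$, we do not determine the exact value.

\section{The price of clustering}\label{poc}
Let $p=q-1$, $\eps=1/p$, and $\eta=1-\eps$. For an integer $m\geq2$, let
$$f(m)=\frac{p}{p(m-1)+1}=\frac1{m-\eta}\ ,\qquad \pi(m)=\frac{m-1}{(p-1)(m-1)+1}\ .$$
Define two sequences by
$$T_0=t+1,\quad T_{i+1}=T_i(T_i+1),\qquad M_0=\max\{0,1-t\pi(T_0)\},\quad M_{i+1}=M_i\cdot\frac{1-\pi(T_i+1)\pi(T_{i+1})}{1+\pi(T_i+1)}\ .$$
The numbers $M_i$ are all zero if $q\leq t+1$. They are positive and decreasing if $q\geq t+2$. Finally, let
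$$P=\frac qp\Big((T_0-M_0)f(T_0)+\sum_{i\geq0}\big(M_if(T_i+1)+(M_i-M_{i+1})f(T_{i+1})\big)\Big),\qquad B_r=T_0+\sum_{i=0}^{r-1}M_i\ ,$$
and let $B=\lim_{r\to\infty}B_r$.

\begin{theorem}\label{main}
Let $q\geq2$ and $0<\beta\leq1$.
\begin{itemize}
\item[(a)] The PoC of classic bin packing is $R(\infty,q,\beta)=P$.
\item[(b)] If $k\leq t$, then $R(k,q,\beta)=\frac{qk}{pk+1}$. If $t+1\leq k<\infty$, then
$$R(k,q,\beta)\leq\frac{q(t+1)}{pt+1}+\frac{q(k-t-1)}{pk+1}\ ,$$
and equality holds if $q\leq t+1$.
\item[(c)] Let $q\geq t+2$ and $t+2\leq k<\infty$. If $r'$ is the least index with $T_{r'}>k$, then
$$R(k,q,\beta)\geq P+\frac{q(k-B_{r'})}{pk+1}\ .$$
For every $r\geq0$ with $k\geq4(T_r+1)^2$,
$$R(k,q,\beta)\leq P+\frac{q(k-B_r)}{pk+1}\ .$$
Consequently, for fixed $q$ and $\beta$ and for $k\to\infty$, with $\alpha=\log_2\frac{q-1}{q-2}>0$,
$$R(k,q,\beta)=P+\frac{q(k-B)}{pk+1}+O\Big(\frac1{k\log^\alpha k}\Big).$$
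\end{itemize}
\end{theorem}

For $\beta=1$ and $q=3$ we have $P\approx1.935588$ and $B\approx2.645196$. For $\beta=1$ and $q=4$ we have $P\approx1.878136$.

The proof is split into lemmas. The first two deal with part (b), and with part (a) for $q\leq t+1$. The next five give the upper bounds for $q\geq t+2$, and the last one gives the corresponding lower bounds.

We identify an item with its size, write $s(X)$ for the total size of a set $X$, and extend weight functions to sets by summation. Let $y^+=\max\{y,0\}$, and let
$$c=f(k+1)=\frac1{k+\eps}\ .$$
For $k=\infty$, both $c$ and $kc$ are read as zero.

All upper bounds use the following observation. Suppose that every valid bin has weight at most $\rho$, and that every set that cannot be packed into $p$ bins has weight at least $W$. Any $q$ bins of an optimal packing of a cluster form such a set. By averaging, $I_j$ has weight at least $\frac Wq\cdot OPT_j$, and so
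\begin{equation}\label{principle}
R(k,q,\beta)\leq q\rho/W\ .
\end{equation}

The lower bounds for finite $k$ use items of size zero, grouped into clusters of $pk+1$ items. Each such item contributes $\frac qp\cdot c$ to the clustered cost. To avoid zeros, one can shrink the other items slightly and give these items a tiny positive size.

\begin{lemma}\label{linup}
If $k\leq t$, the PoC is at most $\frac qp\cdot kc$. If $t+1\leq k\leq\infty$, it is at most $\frac qp(T_0f(T_0)+(k-T_0)c)$.
\end{lemma}
\begin{proof}
If $k\leq t$, any $k$ items fit into a bin. A set that needs $q$ bins thus has at least $pk+1$ items, and we apply (\ref{principle}) with the constant weight $c$ and $W=p$.

Otherwise, let $T=T_0$ and $w(x)=c+T(f(T)-c)x$. This function is non-decreasing, and a bin has weight at most $Tf(T)+(k-T)c$. Take a set that needs at least $q$ bins, apply First Fit Decreasing, and let $\theta$ be the item that opens bin $q$. Let $X$ be an earlier bin at that moment. It suffices to show $w(X)+\eps w(\theta)\geq1$, since summing over the $p$ earlier bins gives $W=p$.

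If $X$ has $k$ items, this follows from $(k+\eps)c=1$. Otherwise $s(X)>1-\theta$, and so $X$ has at least $t$ items. If $\theta>1/T$, then $\theta$ and all items of $X$ have weights of at least $f(T)=1/(t+\eps)$, which is enough. If $\theta\leq1/T$, then
$$w(X)+\eps w(\theta)\geq(t+\eps)c+T(f(T)-c)(1-\eta\theta)\geq(t+\eps)f(T)=1\ ,$$
as required.
\end{proof}

\begin{lemma}\label{linlow}
The bounds of Lemma \ref{linup} are tight if $k\leq t$ or $q\leq t+1$.
\end{lemma}
\begin{proof}
For $k\leq t$, use only items of size zero. Otherwise, let $T=T_0$ and let $\tau>0$ be a small rational. For each $j=1,\ldots,J$ there are $pt+1$ bins. Each has $t$ {\it positive} items of size $1/T+\tau^j$, one {\it negative} item of size $1/T-t\tau^j$, and, if $k$ is finite, $k-T$ items of size zero.

Split the positive items of index $j$ and the negative items of index $j+1$ into $T$ clusters of $pt+1$ items, with at most $t$ negative items in each. This is possible because $p\leq t$ implies $pt+1\leq tT$. Any $T$ items of a cluster have total size at least $1+\tau^j-t^2\tau^{j+1}>1$, so the cluster needs $q$ bins. The number of items left without a cluster is bounded independently of $J$. Delete them and let $J$ grow.
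\end{proof}

In the rest of this section $q\geq t+2$. Thus $p\geq2$, $\eta\geq\frac12$, $p-1\geq2\eta$, and $\pi(m)<1$. Fix $r$ with $k\geq4(T_r+1)^2$, where $r=0$ if $k=\infty$. Let $c_i=c$ for $i<r$, and $c_i=0$ for $i\geq r$. Put
$$H(x)=\frac{\eta x^2}{1-\eta x}\ ,\qquad h(m)=H(1/m)=f(m)-\frac1m=\frac{\eta}{m(m-1+\eps)}\ .$$
The function $H$ is convex with $H(0)=0$, and $\frac1{T_i+1}+\frac1{T_{i+1}}=\frac1{T_i}$. Therefore
\begin{equation}\label{super}
h(T_i+1)+h(T_{i+1})\leq h(T_i)\ ,\qquad f(T_i+1)+f(T_{i+1})\leq f(T_i)\ .
\end{equation}
The parameters of our weight function are
$$G_i=\frac1{M_i}\sum_{j\geq i}\Big(M_j\big(h(T_j+1)-c_j\big)+(M_j-M_{j+1})h(T_{j+1})\Big),\qquad \delta_i=(1+\pi(T_i))(h(T_i)-G_i),$$
$$b_i=G_i+\delta_i\ ,\qquad a_i=h(T_i+1)+\frac{T_i\,\delta_{i+1}}{pT_i+1}\ ,\qquad \sigma_i=(T_i+1)a_i\ .$$
When $i$ is fixed, we write $T=T_i$, $S=T+1$, and $U=TS$. We then omit the subscript $i$ of these five parameters, and use a prime for the subscript $i+1$. Since $1-M_{i+1}/M_i=T(1+\pi(U))/(pT+1)$, the definitions give
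\begin{gather}
G=a+G'-c_i\ ,\label{rec}\\
(p(T-1)+1)(1/T+b)-(T-1)\delta=p\ ,\label{idb}\\
(pT+1)(1/S+a)-T\delta'=p\ .\label{ida}
\end{gather}
We also have $tb_0+G_0=(T_0-M_0)h(T_0)+M_0G_0$. If $f(m)$ is replaced by $1/m$ in the expression for $\frac pqP$, the sum telescopes to $1$. Hence
\begin{equation}\label{value}
1+tb_0+G_0+(k-T_0)c=\frac pq\cdot P+(k-B_r)c\ .
\end{equation}

\begin{lemma}\label{par}
We have $c\leq G_0$, and the following hold for every $i\geq0$.
\begin{itemize}
\item[(a)] $h(S)\leq a\leq G\leq h(T)$, \ $c_i\leq G'$, \ and \ $TG\geq\eta/(S+\eps)$.
\item[(b)] $0\leq T\delta'\leq4a/U$ \ and \ $\sigma\leq\frac{13}{24}\eta$.
\item[(c)] $Ub'\leq TG\leq\sigma\leq(T-1)b$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (\ref{super}), the $j$th term in the sum defining $G_i$ is at most $M_jh(T_j)-M_{j+1}h(T_{j+1})$. Thus $G\leq h(T)$ for all $i$, which gives $\delta'\geq0$ and $a\geq h(S)$.

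The choice of $r$ gives $c\leq h(T_r+1)/2$, so $c_i\leq h(U+1)/2$. The inequality $G_i\geq h(T_i+1)$ is immediate for $i\geq r$, and it follows for $i<r$ from (\ref{rec}) by downward induction. Thus $c\leq G_0$, and $G-a=G'-c_i\geq h(U+1)/2$. The last claim follows from
$$\frac{\eta}{T(S+\eps)}-h(S)=\frac{\eta\eps}{U(T+\eps)(S+\eps)}\leq\frac{\eta\eps}{U(U+5\eps)}\leq\frac{\eta}{U(2U+5)}\leq\frac{h(U+1)}2\ .$$

(b) Part (a) for $i+1$ gives the first of the following inequalities, and the second is a direct calculation:
\begin{equation}\label{est}
h(U)-G'\leq\frac{2h(U)}{U+1+\eps}\ ,\qquad h(U)\leq\frac{h(S)}{T^2}\ .
\end{equation}
Thus $\delta'\leq4h(U)/U\leq4h(S)/(T^2U)$. This proves the first claim, and it shows that $a\leq h(S)+\delta'/2\leq\frac{13}{12}h(S)$. The second claim follows since $Sh(S)\leq\eta/2$.

(c) By (\ref{est}), $b'=h(U)+\pi(U)(h(U)-G')\leq(1+2/U)h(U)$. As $U+2\leq T^3$, we get $Ub'\leq Th(S)\leq TG$. Next, $TG\leq Ta+Th(U)\leq Sa=\sigma$.

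For the last inequality, write (\ref{idb}) and (\ref{ida}) as
$$\Big(p-1+\frac1{T-1}\Big)(T-1)b+(T-1)G=\frac{p-1}T=\Big(p+\frac1T\Big)\sigma-S\delta'\ .$$
Since $G\leq a+G'$, the inequality $(T-1)b\geq\sigma$ follows from
$$S\delta'+(T-1)G'\leq\Big(2-\frac S{T(T-1)}\Big)a\ .$$
For $T\geq3$, the left side is at most $(4/T+T-1)h(U)\leq T^2h(U)\leq a$, which is enough. For $T=2$, we use $\pi(6)\leq\frac56$, $\eps\leq\frac12$, and (\ref{est}) to get
$$3\delta'+G'=h(6)+(2+3\pi(6))(h(6)-G')\leq\Big(1+\frac9{7+\eps}\Big)h(6)\leq\Big(1+\frac3{2+\eps}\Big)h(6)=\frac{h(3)}2\leq\frac a2\ ,$$
as required.
\end{proof}

We now define a bonus $g$ on $[0,1/t]$. Let $g(0)=0$, and let $g(x)=b_0$ for $x>1/T_0$. For every $i\geq0$, let $\lambda(x)=\nu x-\mu$ be the affine function with $\lambda(1/U)=b'$ and $\lambda(1/S)=a-\delta'$, and let
$$g(x)=\begin{cases}\lambda(x)&\mbox{for } x\in(1/U,1/S],\\ \max\{a,\ G-Ub'(1/T-x)\}&\mbox{for } x\in(1/S,1/T].\end{cases}$$
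By (\ref{rec}), for all $x$,
\begin{equation}\label{sym}
\lambda(x)+\lambda(1/T-x)=\nu/T-2\mu=G+c_i\ .
\end{equation}
We use two weight functions,
$$u(x)=x+g(x)\qquad\mbox{and}\qquad w(x)=x+\max\{g(x),c\}\ .$$

\begin{lemma}\label{shape}
The following hold for every $i\geq0$.
\begin{itemize}
\item[(a)] $\mu\geq0$, \ $Ub'\leq\nu\leq\min\{T\sigma,\eta\}/(T-1)$, \ and $\lambda(x)\geq Ub'x$ for $x\geq1/U$.
\item[(b)] If $x\leq1/U$, then $g(x)\leq Ub'x$. If $x\leq1/T$, then $g(x)\leq\min\{\sigma x,G\}$.
\item[(c)] If $x\geq1/(2T)$, then $g(x)\geq TGx$. If $x>1/T$, then $g(x)\geq\sigma x$, and for $i\geq1$ also $g(x)\geq Tbx$.
\item[(d)] If $1/U<\phi\leq1/(T+2)$ and $x\geq\phi$, then $u(x)\geq x/(1-\eta\phi)$.
\end{itemize}
\end{lemma}
\begin{proof}
The ratio $\lambda(x)/x$ is $Ub'$ at $1/U$, and by (\ref{sym}) it is $T(G+c_i)\geq Ub'$ at $1/(2T)$. So $\mu\geq0$, and this ratio is non-decreasing and at most $\nu$. Also $a-\delta'\leq h(S)$, so $\nu\leq Uh(S)/(T-1)$. This gives (a).

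On $(1/S,1/T]$ we have $TGx\leq g(x)\leq\min\{\sigma x,G\}$. The lower bound follows from $Ub'\leq TG$. For the upper bound, check both affine pieces at the endpoints, using $G-b'\leq a$ and $TG\leq\sigma$.

Thus $g(x)/x$ lies in $[Ub',\sigma]$ on $(1/U,1/T]$, and it is at least $TG$ on $[1/(2T),1/T]$. Above $1/T_0$ it is at least $tb_0\geq\sigma_0$. Parts (b) and (c) follow by applying Lemma \ref{par}(c) to all indices.

For (d), we have $\lambda\geq H$ at $1/U$ since $b'\geq h(U)$, and at $1/(T+2)$ by (c) and Lemma \ref{par}(a). By convexity, $\lambda(\phi)\geq H(\phi)$. For $x\geq\phi$ we get $g(x)/x\geq\min\{\lambda(\phi)/\phi,TG\}\geq H(\phi)/\phi$, which is the claim.
\end{proof}

The next lemma bounds the weight of a bin of a globally optimal solution.

\begin{lemma}\label{bins}
Every valid bin $X$ satisfies $w(X)\leq\frac pq\cdot P+(k-B_r)c$.
\end{lemma}
\begin{proof}
We first show that if $s(Y)<1/T_i$ and $c_i\leq y\leq G_i$, then
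\begin{equation}\label{hole}
\sum_{x\in Y}(g(x)-y)^+\leq G_i-y\ .
\end{equation}
It suffices to treat $y=c_i$, since the left side decreases at rate at least $1$ in $y$ while it is positive. We use downward induction on $i$, over the subsets $Y$ of $X$. For large $i$, such a set has only items of size zero.

Suppose that $Y$ has an item $x>1/S$. The other items have total size below $1/T-x<1/U$. By induction and Lemma \ref{shape}(b), they contribute at most $\min\{G'-c_i,Ub'(1/T-x)\}=G-g(x)$. As $g(x)\geq a\geq c_i$, we obtain (\ref{hole}).

Otherwise, discard the items with $g(x)\leq c_i$. If at most one item remains, use $g(x)\leq G$. If at least two remain, it suffices to bound their total bonus by $G+c_i$. We use Lemma \ref{shape}(a),(b) and (\ref{sym}), according to the number of remaining items above $1/U$.
\begin{itemize}
\item If there are none, the total bonus is at most $Ub'/T\leq G$.
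\item If there is one, of size $x$, it is at most $\lambda(x)+Ub'(1/T-x)\leq\lambda(x)+\lambda(1/T-x)=G+c_i$.
\item If there are at least two, it is at most $\nu/T-2\mu=G+c_i$.
\end{itemize}
This proves (\ref{hole}).

Now let $i=0$. Since $w(x)=x+c+(g(x)-c)^+$, by (\ref{value}) it remains to prove $\sum_{x\in X}(g(x)-c)^+\leq tb+G-Tc$. Let $X$ have $T-m$ items above $1/T$, where $m\geq1$. Each contributes $b-c$, so we need the other items to contribute at most $(m-1)b+G-mc$. For $m=1$ this is (\ref{hole}) with $y=c$.

Let $m\geq2$. If at most $m$ of the other items have bonuses above $c$, they contribute at most $m(G-c)$, which is enough. If there are more, they contribute at most $\sigma m/T-mc$, as their total size is at most $m/T$. Finally, $\frac mT\leq\frac{m-1}{T-1}+\frac1S$ for $m\geq2$, and so $\sigma m/T\leq(m-1)b+a\leq(m-1)b+G$.
\end{proof}

We turn to clusters, and at first we ignore the cardinality constraint. For a set $C$ with $s(C)\geq1$, let $\omega(C)$ be the least weight of a fractional subset of total size $1$, that is,
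$$\omega(C)=\min\Big\{\sum_{x\in C}\xi_xu(x)\ :\ \xi\in[0,1]^C,\ \sum_{x\in C}\xi_xx=1\Big\}\ .$$
Deleting items cannot decrease $\omega$, and a constant vector $\xi$ shows that $u(C)\geq\omega(C)s(C)$. For $1\leq n\leq p$, let
$$\Phi_n(y)=y+(n-1)\cdot\frac{p-y}{p-1}=n+\frac{p-n}{p-1}\cdot(y-1)\ ,$$
which is non-decreasing in $y$.

\begin{lemma}\label{key}
Let $1\leq n\leq p$. If $C$ cannot be packed into $n$ bins even without the cardinality constraint, then $u(C)\geq\Phi_n(\omega(C))$.
\end{lemma}
\begin{proof}
In this proof a set {\it fits} if its total size is at most $1$. Take a counterexample $(C,n)$ with as few items as possible. Clearly $n\geq2$. Every proper subset of $C$ can be packed into $n$ bins, since otherwise it would be a smaller counterexample. Let $\theta$ be a smallest item. In a packing of the other items into $n$ bins, every load exceeds $1-\theta$. Thus $\theta>0$ and
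\begin{equation}\label{size}
s(C)>1+(n-1)(1-\theta)\ .
\end{equation}

If a non-empty set $X\subseteq C$ fits, the lemma holds for $(C\setminus X,n-1)$. Therefore
\begin{equation}\label{remove}
(p-1)u(X)+\omega(C\setminus X)<p\ ,
\end{equation}
since otherwise $u(C)\geq\Phi_n(\omega(C\setminus X))\geq\Phi_n(\omega(C))$. We will reach a contradiction by finding numbers $y,z$ with
\begin{equation}\label{goal}
y\geq\omega(C),\qquad y+(p-1)z\geq p,\qquad u(C)\geq y+(n-1)z\ ,
\end{equation}
as these imply $u(C)\geq\Phi_n(y)\geq\Phi_n(\omega(C))$.

\smallskip\noindent{\it Step 1: no subset is nearly full.}
Let $i\geq0$ be the least index with $\theta>1/T_{i+1}$, and let $\phi=\min\{\theta,1/(T+2)\}$. By Lemma \ref{shape}(d), a subset with total size in $[1-\phi,1]$ would make the left side of (\ref{remove}) at least $((p-1)(1-\phi)+1)/(1-\eta\phi)=p$. So there is no such subset. Since some subset that fits has total size above $1-\theta$, we conclude that $\theta>1/(T+2)$, and that
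\begin{equation}\label{gap}
\mbox{every subset of $C$ that fits has total size below } S/(T+2)\ .
\end{equation}

Call an item {\it small} if its size is at most $1/S$, {\it medium} if it is in $(1/S,1/T]$, and {\it large} otherwise. Items that are not small have bonuses of at least $a$. An item above $2/(T+2)$, which is necessarily large, is also called {\it huge}.

Property (\ref{gap}) has two consequences. First, no $S$ items fit, so there are at most $T$ small items. Second, a set that fits still fits after one of its items is replaced by an item that is not huge, because the total size grows by less than $1/(T+2)$.

Let $d=(1/S-\theta)^+$, and call $\sigma x-g(x)$ the {\it loss} of an item $x$. We bound losses using Lemma \ref{shape}. A large item has loss at most $0$. A medium item $1/S+e$ has loss at most $\sigma e$. A small item $1/S-e$ has loss $\delta'+(\nu-\sigma)e\leq\delta'+\sigma d/(T-1)$. Hence any fractional set of small items has total loss at most $T\delta'+2\sigma d$.

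\smallskip\noindent{\it Step 2: every set of $T$ items that fits has a small item.}
Otherwise, among the sets of $T$ items that fit and have no small item, choose $X$ of maximum total size $T/S+E$. Then $u(X)\geq T(1/S+a)+E$. By the replacement property, every medium item outside $X$ has size at most $1/S+E/T$. Also $d\leq E$, because $X$ does not fit together with a small item.

In a fractional set of total size $1$, the coefficients of the medium items sum to at most $S$. Thus
$$\omega(C\setminus X)\geq1+\sigma-T\delta'-2\sigma E-\frac ST\cdot\sigma E\geq S(1/S+a)-T\delta'-\frac72\sigma E\ .$$
By (\ref{ida}), the left side of (\ref{remove}) is at least $p+(p-1-\frac72\sigma)E$. This is a contradiction, since $\frac72\sigma\leq2\eta\leq p-1$.

In particular, there are at most $T-1$ medium items.

\smallskip\noindent{\it Step 3: the case $i\geq1$.}
Here $\theta\leq1/T$, and large items satisfy $g(x)\geq Tbx$.

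Suppose first that at most $T-1$ items are not large. Complete them with fractions of large items to total size $1$, and let $y\geq\omega(C)$ be the resulting weight. An item that is not large has $Tbx-g(x)\leq T\delta x\leq\delta$, so $y\geq1+Tb-(T-1)\delta$. The remainder consists of fractions of large items. By (\ref{size}), its weight is at least $(n-1)z$ for $z=(T-1)(1/T+b)$. Now (\ref{idb}) gives (\ref{goal}).

Suppose next that at least $T$ items are not large. Let there be $l\leq T-1$ medium items, of total size $l/S+E$. There are at least $T-l$ small items, and $\theta=1/S-d$. The medium items fit together with $T-l$ small items, so (\ref{gap}) gives $l/S+E<(l+1)/(T+2)$. Equivalently, $SE<(S-l)/(T+2)$. By (\ref{size}), the total size $L$ of the large items satisfies
$$L>2-\frac1S-\frac TS-\frac{l+1}{T+2}=\frac{S-l}{T+2}\geq\max\Big\{SE,\frac2{T+2}\Big\}\ .$$
By Lemma \ref{par}(c), $Tb-\sigma\geq\sigma/(T-1)$. The total loss of the medium and large items is therefore at most
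$$\sigma E-\frac{\sigma L}{T-1}\leq aL-\frac{SaL}{T-1}=-\frac{2aL}{T-1}\leq-\frac{4a}U\leq-T\delta'\ .$$
So the total loss of $C$ is at most $2\sigma d\leq(1+\sigma)d$. With $z=T(1/S+a)$, inequality (\ref{size}) gives
$$u(C)\geq(1+\sigma)(s(C)-d)\geq1+\sigma+(n-1)z\ .$$
If $\omega(C)>1+\sigma$, we also have $u(C)\geq\omega(C)s(C)\geq\omega(C)+(n-1)z$. By (\ref{ida}), we get (\ref{goal}) for $y=\max\{1+\sigma,\omega(C)\}$.

\smallskip\noindent{\it Step 4: the case $i=0$.}
Here any $t=T-1$ items fit, so $|C|\geq nt+1$. Let $\theta=x_1\leq x_2\leq\cdots$ be the items, and let $X=\{x_1,\ldots,x_T\}$.

Suppose that $X$ does not fit, and put $e=(1/T-\theta)^+$. Then $x_T$ is large and $tx_T>1-\theta$, so $tx_T\geq t/T+e$. There are at least $(n-1)t$ items outside $X$, and their total weight is at least $(n-1)z$ for $z=t(1/T+b)+e$. Every item has a bonus of at least $G-TGe$, and so $y=u(X)\geq1+b+t(G-TGe)$. By (\ref{idb}),
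$$y+(p-1)z\geq p+(p-1-tTG)e\geq p\ ,$$
where we used $tTG\leq tTh(T)\leq1$. This is (\ref{goal}).

Suppose that $X$ fits. By repeated replacement, any $T$ items that are not huge fit. By Step 2, at most $T-1$ items are neither small nor huge. So at most $2T-1$ items are not huge, and they can be packed into two bins. Hence there is a huge item. This requires $2/(t+3)<1/t$, that is, $t\leq2$.

Let $Y=\{x_1,\ldots,x_S\}$ and $z=1-\theta+Ta$. We claim that there are exactly $T$ small items, and that $u(C\setminus Y)\geq(n-1)z$.
\begin{itemize}
\item Let $t=1$. By (\ref{gap}), a huge item fits with no other item. Thus $x_1$ and $x_2$ are not huge. If they were the only such items, deleting $x_1$ would not reduce the optimal cost. So exactly three items are not huge, and two of them are small. As they need only two bins, there are at least $n-1$ huge items. Each has size above $1-\theta$ and bonus $b\geq\sigma\geq Ta$.
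\item Let $t=2$. Any two items fit, so by (\ref{gap}) there is just one huge item. Since two bins do not suffice, there are exactly five other items, three of which are small, and $n=2$. The set $\{x_2,x_3,x_4\}$ fits, so $x_5+x_6>1-\theta$. The total bonus of $x_5$ and $x_6$ is at least $a+b\geq a+\sigma/2=Ta$.
\end{itemize}
This proves the claim, and it shows that $z=T(1/S+a)+d$. The set $Y$ does not fit, and a small item has a bonus of at least $a-\delta'-\nu d$. So $y=u(Y)\geq1+Sa-T\delta'-T\nu d$. Since $T\nu\leq2\eta\leq p-1$, identity (\ref{ida}) gives (\ref{goal}) once more.
\end{proof}

\begin{lemma}\label{clus}
If $C$ cannot be packed into $p$ valid bins, then $w(C)\geq p$.
\end{lemma}
\begin{proof}
For $k=\infty$ this is Lemma \ref{key} with $n=p$. For finite $k$, remove valid bins with exactly $k$ items for as long as possible, but at most $p$ times. Each has weight at least $kc=1-\eps c$. If $p$ bins are removed, an item is left over, and $w(C)\geq(pk+1)c=p$.

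Otherwise $m\leq p-1$ bins are removed. No $k$ items of the remaining set $C'$ have total size at most $1$, so Lemma \ref{key} applies to $C'$ with $n=p-m$. Let $\gamma$ be the least bonus in $C'$. The coefficients of a fractional set of total size $1$ sum to at least $1$, so $\omega(C')\geq1+\gamma$. Hence
$$w(C')\geq u(C')+(c-\gamma)^+\geq n+\frac{m\gamma}{p-1}+(c-\gamma)^+\geq n+\frac{mc}{p-1}\geq n+m\eps c\ .$$
Adding the removed bins gives $w(C)\geq n+m=p$.
\end{proof}

Lemmas \ref{bins} and \ref{clus}, together with (\ref{principle}), prove the upper bounds of parts (a) and (c) for $q\geq t+2$. It remains to prove the lower bounds.

\begin{lemma}\label{low}
Let $q\geq t+2$. Then $R(\infty,q,\beta)\geq P$. If $t+2\leq k<\infty$ and $r'$ is the least index with $T_{r'}>k$, then $R(k,q,\beta)\geq P+\frac qp(k-B_{r'})c$.
\end{lemma}
\begin{proof}
For $k=\infty$, let $r'\geq1$ be arbitrary. Choose a large integer $J$, and then a sufficiently small rational $\tau>0$. We fill $N$ bins in stages $i=-1,0,\ldots,r'-1$, where $N$ is such that all numbers of bins and clusters below are integers. In every stage, the open bins are split into generations $j=0,\ldots,J$, with $n_j$ bins in generation $j$. Let $e_{i,j}=\tau^{(r'-i)(J+1)+j}$.
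\begin{itemize}
\item In stage $-1$ all bins are open. A bin of generation $j$ gets $t$ positive items of size $1/T_0+e_{-1,j}$, and $n_{j+1}=t\pi(T_0)n_j$.
\item In stage $i\geq0$, let $m=T_i+1$ for even $j$, and $m=T_{i+1}$ for odd $j$. A bin of generation $j$ gets one positive item of size $1/m+e_{i,j}$, and $n_{j+1}=\pi(m)n_j$.
\end{itemize}
At the end of each stage, every bin of generation $j\geq1$ gets one negative item that fills it exactly, and it is closed. Generation $0$ stays open, with free space just below $1/T_{i+1}$. For small $\tau$, all these sizes are in $(0,\beta]$.

Consider the positive items of generation $j<J$ in stage $i$, and let their size be $1/m+e_{i,j}$. The negative items of generation $j+1$ are $\pi(m)$ times as many. Their sizes are at least $1/m-(t+r')e_{i,j+1}$, because earlier stages have smaller perturbations. We split all these items into clusters of $(p-1)(m-1)+1$ positive and $m-1$ negative items.

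Any $m$ items of such a cluster include a positive one, so for small $\tau$ their total size exceeds $1$. The cluster has $p(m-1)+1$ items, so it needs $q$ bins. Each of its items thus contributes at least $\frac qpf(m)$ to the clustered cost. The positive items of generation $J$ are deleted.

A bin now has at most $t+r'+1$ items. For finite $k$ this is at most $k$. Indeed, if $r'=1$ we use $k\geq t+2$, and if $r'\geq2$ we use $k\geq T_{r'-1}\geq T_0+4(r'-1)$. For finite $k$, we complete every bin to $k$ items with items of size zero.

Let $J$ grow. The ratios $n_{j+1}/n_j$ are below $1$ and independent of $J$, so the deleted items become negligible. By summing geometric series, the fraction of bins that are open at the start of stage $i\geq0$ tends to $M_i$. In the limit, and per bin, stage $-1$ supplies $T_0-M_0$ items near $1/T_0$. Stage $i\geq0$ supplies $M_i$ items near $1/(T_i+1)$ and $M_i-M_{i+1}$ items near $1/T_{i+1}$. These numbers sum to $B_{r'}-M_{r'}$. As $OPT\leq N$, the PoC is at least
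$$P-\frac qp\sum_{i\geq r'}\big(M_if(T_i+1)+(M_i-M_{i+1})f(T_{i+1})\big)+\frac qp(k-B_{r'}+M_{r'})c\ .$$
By (\ref{super}) and telescoping, the sum is at most $M_{r'}f(T_{r'})$. For finite $k$ this is at most $M_{r'}c$, since $T_{r'}\geq k+1$. For $k=\infty$ it tends to zero as $r'$ grows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Only the asymptotic formula in part (c) is left. The function $\pi$ is increasing and $\pi(2)=\eps$, so $M_{i+1}/M_i\leq1-\pi(T_i+1)\leq\eta$. Hence $B-B_r\leq p\eta^r$. As $B_{r'}\leq B$, the two bounds of part (c) give
$$0\leq R(k,q,\beta)-P-\frac{q(k-B)}{pk+1}\leq\frac{q\,\eta^r}k\ .$$
Since $T_r+1\leq(t+2)^{2^r}$, we can take $r=\log_2\log_{t+2}k-O(1)$ for large $k$. Then $\eta^r=O(\log^{-\alpha}k)$.
\end{proof}

\section{Small cardinality bounds}\label{smallk}
The upper bound of Theorem \ref{main}(c) is meant for large $k$. Here we settle the smallest values of $k$ for $t=1$.

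\begin{theorem}\label{six}
For $\beta>\frac12$, $2\leq k\leq6$, and every $q\geq2$, the PoC of BPCC is $\frac{q(p(5k-4)-k+2)}{2p(pk+1)}$, where $p=q-1$.
\end{theorem}
\begin{proof}
For $q=2$ this is Theorem \ref{main}(b), so let $p\geq2$. We start with the upper bound. Put $D=\frac12-\frac1k\in[0,\frac13]$, and use the weight function
$$v(x)=\begin{cases}1/k&\mbox{for } x\in[0,\frac16],\\ 1/k+D/2&\mbox{for } x\in(\frac16,\frac13],\\ 1/2&\mbox{for } x\in(\frac13,\frac12],\\ 1-D/p&\mbox{for } x\in(\frac12,\frac23),\\ 1&\mbox{for } x\in[\frac23,1].\end{cases}$$
An item of size at most $\frac12$ weighs $1/k$, plus $D/2$ for each positive multiple of $\frac16$ that it exceeds. So a bin with an item in $(\frac12,\frac23)$ has weight at most $\rho=1-D/p+(k-1)/k+D$. A bin with a larger item has weight at most $1+(k-1)/k+D/2\leq\rho$. Any other bin has weight at most $1+5D/2\leq\rho$.

We show by induction on $n=0,\ldots,p$ that a set $C$ that cannot be packed into $n$ bins has $v(C)\geq n+1/k$. This is clear for $n=0$. For $n\geq1$, if $C$ contains a valid bin of weight at least $1$, we remove it and use induction. Assume that it does not. Then no $k$ items have total size at most $1$, no item has size at least $\frac23$, and at most one item is in $(\frac13,\frac12]$.

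Suppose that some item exceeds $\frac12$. It cannot share a bin with another item, since $1-D/p+1/k\geq1$. So all items exceed $\frac13$. There are at least $n+1$ items, and so $v(C)\geq n(1-D/p)+\frac12\geq n+1/k$.

Otherwise, round every size up to $\frac16$, $\frac13$, or $\frac12$. Weights are at least the rounded sizes, so no subset has rounded total exactly $1$. The rounded total of $C$ exceeds $1$, and the only such multiset is $\{\frac12,\frac13,\frac13\}$. Thus $n=1$ and $v(C)=1+1/k$.

By (\ref{principle}), the PoC is at most $q\rho/(p+1/k)$, which is the stated value.

For the lower bound, perform only stage $-1$ of Lemma \ref{low}, with $r'=0$. In the limit its clusters cost $q/p$ per bin, and a fraction $M_0=1-1/p$ of the bins stay open. Each open bin has one item of size $\frac12+e$, where $e>0$ can be made arbitrarily small for a given $J$. If $k=2$, we add an item of size zero to every open bin. The ratio tends to $\frac qp(1+M_0c)=\frac{3q}{2p+1}$, as claimed.

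If $k\geq3$, split the open bins into equal groups $1,\ldots,J$, and let $z_j=4^{J+1-j}e$. Every bin of group $j$ gets an item of size $\frac12-z_j$. For $j\geq2$, these items are split into sets of $2p$ items, and each set is completed to a cluster by a new item of size $3z_j$. The new items go into distinct bins of group $j-1$, whose free space is $4z_j-e\geq3z_j$. No three items of such a cluster fit into a bin, so it needs $q$ bins.

Delete the items of size $\frac12-z_1$, and complete all bins to $k$ items with items of size zero. As $J$ grows, the resulting lower bound tends to
$$\frac qp+\frac{qM_0}{2p}+\frac q{pk+1}\Big(k-2-\frac{M_0}{2p}\Big)=\frac{q(p(5k-4)-k+2)}{2p(pk+1)}\ ,$$
which completes the proof.
\end{proof}

For example, $R(6,3,1)=\frac{36}{13}\approx2.769$, whereas $P+\frac{q(k-B)}{pk+1}\approx2.710$ for these parameters. So the main term of Theorem \ref{main}(c) is not the exact PoC for every $k$.

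\begin{thebibliography}{9}

\bibitem{AESV}
Y.~Azar, Y.~Emek, R.~van Stee, and D.~Vainstein.
\newblock The price of clustering in bin-packing with applications to bin-packing with delays.
\newblock In {\em Proc. of the 31st ACM Symposium on Parallelism in Algorithms and Architectures (SPAA2019)}, pages 1--10, 2019.

\bibitem{Epstein16}
L.~Epstein.
\newblock More on batched bin packing.
\newblock {\em Operations Research Letters}, 44(2):273--277, 2016.

\bibitem{E20}
L.~Epstein.
\newblock On bin packing with clustering and bin packing with delays.
\newblock {\em CoRR}, abs/1908.06727, 2019.

\bibitem{Esev}
L.~Epstein.
\newblock Several methods of analysis for cardinality constrained bin packing.
\newblock {\em CoRR}, abs/2107.08725, 2021.

\bibitem{Gal86}
G.~Galambos.
\newblock Parametric lower bound for on-line bin-packing.
\newblock {\em SIAM Journal on Algebraic and Discrete Methods}, 7(3):362--367, 1986.

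\bibitem{KSS75}
K.~L. Krause, V.~Y. Shen, and H.~D. Schwetman.
\newblock Analysis of several task-scheduling algorithms for a model of multiprogramming computer systems.
\newblock {\em Journal of the ACM}, 22(4):522--550, 1975.

\bibitem{LeeLee85}
C.~C. Lee and D.~T. Lee.
\newblock A simple online bin packing algorithm.
\newblock {\em Journal of the ACM}, 32(3):562--572, 1985.

\end{thebibliography}

\end{document}
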